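\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Sh}{\widehat S_{\kappa,n}}

\title{A Short Proof of $L^2$-Consistency, with the Corrected Rate,\\ for the Nearest-Neighbour $\kappa$-Entropy Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\c{C}ad\i rc\i{} and Zografos state that the $k$-nearest-neighbour estimator of the Kaniadakis ($\kappa$-)entropy of a smooth density on $\R^m$ has mean squared error $O(\kappa^{-2}(n^{-2\gamma/m}+n^{-1}))$. As printed, this theorem is false: under its assumptions the error can be infinite, and the rate can fail for the $\kappa$-Gaussian distribution itself. We give a short, self-contained proof of a corrected theorem. The bounded overlap of nearest-neighbour balls gives both the moment bounds and the variance, and one application of H\"older's inequality gives the bias. For $\kappa<1/2$ we obtain $L^2$-consistency for every density of the original theorem for which it is true. Under a moment condition we obtain a rate whose exponent cannot be improved. It yields the printed rate for all parameter values at which that rate is valid, apart from a borderline case, and without the factor $\kappa^{-2}$.
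\end{abstract}

\section{Introduction}

Nearest-neighbour (NN) entropy estimation goes back to \citet{kl} and was extended to the power integrals $\int f^\alpha$ by \citet{lps}. For $\alpha<1$ the tails of $f$ matter. \citet{py} showed that $\int f^\alpha<\infty$ does not even ensure convergence of the mean. They proved consistency under a moment condition, using a law of large numbers for stabilizing functionals and subadditivity over dyadic annuli. For the estimator studied here, their Theorems 2.2 and 2.3 give $L^2$-consistency, without a rate, when $f$ is bounded, $\kappa<1/2$, and a moment of order greater than $2m\kappa/(1-2\kappa)$ is finite.

Rates for general fixed-$k$ estimators were obtained by \citet{sp} on the unit cube, from concentration bounds for NN distances and integrability conditions on a local lower envelope of $f$. For Shannon entropy, \citet{jgh} removed such conditions on the torus by means of a maximal inequality, and \citet{dg} found the exact tail condition for $L^1$-consistency. Like \citet{bd}, these papers compare the volume of a NN ball with its probability and control fluctuations by Efron--Stein inequalities. We use both ideas.

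Recently, \citet{cz} based a goodness-of-fit test on a NN estimator $\Sh$ of the Kaniadakis entropy $S_\kappa[f]$. Their consistency theorem (Theorem 5.4) asserts, under conditions recalled in Section~\ref{sec:assumptions}, that
\begin{equation}\label{eq:claim}
\MSE_n:=\E\big[(\Sh-S_\kappa[f])^2\big]=O\big(\kappa^{-2}(n^{-2\gamma/m}+n^{-1})\big).
\end{equation}
The proof rests on a quoted moment expansion (their Lemma 5.1) that lacks the necessary tail condition. \emph{The theorem is false as printed, so it cannot be proved in that form.} We prove a corrected version and show that the corrections are forced. Specifically:
\begin{enumerate}
\item We bound the moments of NN distances by a weighted packing argument of a few lines (Section~\ref{sec:moment}). It replaces the dyadic decomposition, concentration bounds and maximal inequality used in the works above.
\item We deduce consistency and the rate from a single argument (Section~\ref{sec:consistency}). It treats both powers at once and needs no Poisson limit, stabilization theory or covariance calculation.
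\item We give counterexamples to \eqref{eq:claim} and show that our exponent is optimal (Section~\ref{sec:sharp}). The proof of the main theorem does not depend on that section.
\end{enumerate}

\section{Preliminaries: Kaniadakis Entropy}
\label{sec:prelim}

Fix $\kappa\in(0,1)$ and integers $m,k\ge1$. Let $X_1,X_2,\dots$ be independent with density $f$ on $\R^m$. The entropy of \citet{kan} is
\[
S_\kappa[f]=\E\,\frac{f(X_1)^{-\kappa}-f(X_1)^{\kappa}}{2\kappa}.
\]
We write $B(x,\rho)$ for a closed ball, $V_m\rho^m$ for its volume, and $\bar f_\rho(x)$ for the average of $f$ over it. The sample size is $n\ge k+2$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

The $\kappa$-Gaussian density is $f_\kappa=A\,(\sqrt{1+\kappa^2Q^2}+\kappa Q)^{-1/\kappa}$, where $Q$ is a positive definite quadratic form in $x-\mu$. With $\nu=2/\kappa-m$, direct calculation gives
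\begin{equation}\label{eq:tail}
f_\kappa(x)\asymp(1+\|x\|)^{-m-\nu},\qquad
\|\nabla^2f_\kappa(x)\|\le C(1+\|x\|)^{-2}f_\kappa(x).
\end{equation}
The range $\kappa<2/(m+2)$ admitted by \citet{cz} is $\nu>2$.

\section{Nearest-Neighbour Distances: Two Classical Facts}
\label{sec:nn}

Let $\rho_{k,i}$ be the distance from $X_i$ to its $k$-th nearest neighbour among the other $n-1$ sample points, and put
\[
B_i=B(X_i,\rho_{k,i}),\qquad \xi_{k,i}=(n-1)V_m\rho_{k,i}^m .
\]
Almost surely there are no ties, so each $B_i$ contains exactly $k+1$ sample points. The first fact is the cone argument of \citet{stone}. For the beta law in the second, see \citet[Section 1.2]{bd}.

\begin{lemma}[Bounded overlap]\label{lem:overlap}
No point of $\R^m$ lies in more than $D=D(k,m)$ of the balls $B_i$.
\end{lemma}

\begin{proof}
Given $y$, cover $\R^m$ by $N_m$ cones with apex $y$ and angular diameter less than $\pi/3$. In one cone, consider the points $X_i\ne y$ with $y\in B_i$, and let $X_l$ be the farthest from $y$. Each of the others satisfies $\|X_i-X_l\|<\|y-X_l\|\le\rho_{k,l}$, so there are at most $k-1$ others. Take $D=kN_m+1$.
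\end{proof}

\begin{lemma}[Probability of a NN ball]\label{lem:beta}
Let $U=\int_{B_1}f$, and let $T\sim\mathrm{Gamma}(n,1)$ be independent of the sample. Then $(U,T)$ is independent of $X_1$, the product $G=TU$ is $\mathrm{Gamma}(k,1)$, and $\E(nU)^s\le C$ for each fixed $s>-k$.
\end{lemma}

\begin{proof}
The function $\rho\mapsto\int_{B(x,\rho)}f$ is the continuous distribution function of $\|X_2-x\|$. So, given $X_1=x$, the variable $U$ is the $k$-th smallest of $n-1$ independent uniform variables. Its law is $\mathrm{Beta}(k,n-k)$ for every $x$, and the beta--gamma product identity gives the law of $G$. For $s\notin(0,1)$, Jensen's inequality gives $n^s\,\E U^s\le\E T^s\,\E U^s=\E G^s<\infty$. The case $0<s<1$ follows from $s=1$.
\end{proof}

\section{Nearest-Neighbour Estimation of $\kappa$-Entropy}
\label{sec:estimator}

With $g(s)=\Gamma(k)/\Gamma(k+s)$, the estimator of \citet{cz} is
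\[
\Sh=\frac1n\sum_{i=1}^n\phi(\xi_{k,i}),\qquad
\phi(u)=\frac{g(\kappa)u^\kappa-g(-\kappa)u^{-\kappa}}{2\kappa}.
\]
We use two properties of $\phi$. First, since $\E G^s=1/g(s)$ and $G$ is independent of $X_1$,
\begin{equation}\label{eq:exact}
\E\,\phi(\eta)=S_\kappa[f],\qquad\text{where }\eta=G/f(X_1).
\end{equation}
Second, put $H(u)=u^\kappa+u^{-\kappa}$ and $\Delta(z)=\min(1,|\log z|)$. Both $|\phi(u)|$ and $u\phi'(u)>0$ are at most $CH(u)$, and $H$ is convex in $\log u$. The mean value theorem in the variable $\log u$ therefore gives
\begin{equation}\label{eq:envelope}
|\phi(u)|\le CH(u),\qquad |\phi(u)-\phi(v)|\le C\big(H(u)+H(v)\big)\Delta(v/u).
\end{equation}
Note that $\Delta(zz')\le\Delta(z)+\Delta(z')$ and $\Delta(z)\le2|z-1|$.

\subsection{Assumptions}
\label{sec:assumptions}

We denote by (CZ) the conditions under which \eqref{eq:claim} is asserted. The density is bounded, is bounded away from zero on compact subsets of its open support, and satisfies $\int f^{1\pm\kappa}<\infty$. It is $C^2$ near each point of its support, with bounded Hessian, and its first-order Taylor remainder at small increments $u$ is at most $L\|u\|^{1+\gamma}$, where $\gamma\in(0,1]$. In the smoothness condition we take the support to be closed, so that $f\in C^2(\R^m)$; Remark~\ref{rem:reading} discusses the other reading.

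Our proof uses the following assumptions. The third is needed only for the rate, and we shall see that it follows from (CZ).

\begin{assumption}\label{ass:bounded}
The density $f$ is bounded, and $k>2\kappa$.
\end{assumption}

\begin{assumption}\label{ass:moment}
$\E\|X_1\|^r<\infty$ for some $r\ge2m\kappa$ such that $t_*:=r/(m+r)>\kappa$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
There are $a,\beta>0$ and $\tau\ge t_*$ such that, whenever $f(x)>0$,
\[
\Big|\frac{\bar f_\rho(x)}{f(x)}-1\Big|\le\frac12\Big(\frac{\rho}{\ell(x)}\Big)^{\beta}
\qquad\text{for }0<\rho\le\ell(x):=a f(x)^{(\tau-1)/m}.
\]
\end{assumption}

\subsection{A key moment lemma}
\label{sec:moment}

In the next three lemmas, Assumptions~\ref{ass:bounded}--\ref{ass:moment} hold, $t\in(\kappa,t_*)$ is fixed, and $\xi=\xi_{k,1}$. The bound on $\E\xi^t$ below is (3.9) of \citet{py}, with a different proof. Packing arguments are well known for bounded sets \citep{llc}. To handle all of $\R^m$ at once, we use a weight that includes the radius of the ball.

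\begin{lemma}[Moment bounds]\label{lem:moment}
For each fixed $s\in(0,k)$,
\[
\E f(X_1)^{-t}+\E\xi^{t}+\E\xi^{-s}\le C,\qquad
\E\xi^{2\kappa}\le C\big(1+n^{2\kappa/t-1}\big).
\]
The same bounds hold for $\xi_{k+1,1}$.
\end{lemma}

\begin{proof}
Put $b=r(1-t)/t$. Since $t<t_*$, we have $b>m$, so $J=\int(1+\|y\|)^{-b}dy<\infty$. For $u,w>0$,
\begin{equation}\label{eq:young}
u^t=(uw^{-b})^t(w^r)^{1-t}\le uw^{-b}+w^r .
\end{equation}
Taking $u=1/f(X_1)$ and $w=1+\|X_1\|$ gives $\E f(X_1)^{-t}\le J+\E(1+\|X_1\|)^r$.

Now let $w_i=1+\|X_i\|+\rho_{k,i}$. Since $w_1\le1+2\sum_{j\le k+1}\|X_j\|$, we have $\E w_1^r\le C$. Since $1+\|y\|\le w_i$ on $B_i$, symmetry and Lemma~\ref{lem:overlap} give
\[
\E\big[\xi w_1^{-b}\big]\le\E\sum_{i=1}^n\int_{B_i}(1+\|y\|)^{-b}dy\le DJ .
\]
So $\E\xi^t\le C$ by \eqref{eq:young}. The bound on $\E\xi^{-s}$ follows from $\xi\ge(n-1)U/\|f\|_\infty$ and Lemma~\ref{lem:beta}.

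If $2\kappa\le t$, the last bound is immediate. Otherwise $t<2\kappa\le r/m$. Put $z=n^{-1/t}\xi$ and use $\xi\le nV_mw_1^m$ to get
\[
\E z^{2\kappa}\le\E z^t+\E z^{r/m}\le Cn^{-1}+Cn^{-b/m}\le Cn^{-1},
\]
as required. The proof applies equally with $k+1$ in place of $k$.
\end{proof}

\subsection{$L^2$-consistency}
\label{sec:consistency}

We use the Efron--Stein inequality in the following form \citep[Theorem 3.1]{blm}. If $F,F_1,\dots,F_n$ are square-integrable functions of independent variables $X_1,\dots,X_n$, and $F_j$ does not depend on $X_j$, then $\Var F\le\sum_j\E(F-F_j)^2$.

\begin{lemma}[Variance]\label{lem:var}
$\Var\Sh\le C\big(n^{-1}+n^{-2(1-\kappa/t)}\big)$.
\end{lemma}

\begin{proof}
Let $F=\sum_i\phi(\xi_{k,i})$, and let $F_j$ be the same sum computed without $X_j$, keeping the factor $n-1$. Deleting $X_j$ affects the $i$-th term only if $X_j\in B_i$, and then either removes it or turns it into $\phi(\xi_{k+1,i})$. Put $Y_i=|\phi(\xi_{k,i})|+|\phi(\xi_{k+1,i})|$. By Cauchy--Schwarz and Lemma~\ref{lem:overlap},
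\[
\sum_j(F-F_j)^2\le\sum_jD\sum_{i:\,X_j\in B_i}Y_i^2=D(k+1)\sum_iY_i^2 .
\]
Hence $\Var\Sh\le Cn^{-1}\E Y_1^2$. As $2\kappa<k$, \eqref{eq:envelope} and Lemma~\ref{lem:moment} give $\E Y_1^2\le C(1+n^{2\kappa/t-1})$.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
$\E\Sh\to S_\kappa[f]$. If also Assumption~\ref{ass:smooth} holds and $\theta:=(t-\kappa)/\tau\le\beta/m$, then
\[
\big|\E\Sh-S_\kappa[f]\big|\le C\big(n^{-1/2}+n^{-\theta}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:exact}, the bias is $\E[\phi(\xi)-\phi(\eta)]$. With $\rho=\rho_{k,1}$, the definitions give
\[
\frac\eta\xi=\frac{T}{n-1}\,W,\qquad W=\frac{\bar f_\rho(X_1)}{f(X_1)} .
\]
Since $t<1\le k$, Lemmas~\ref{lem:beta} and~\ref{lem:moment} bound $\E\xi^{\pm t}$ and $\E\eta^{\pm t}=\E G^{\pm t}\,\E f(X_1)^{\mp t}$. So $H(\xi)+H(\eta)$ is bounded in $L^{t/\kappa}$. Let $p=t/(t-\kappa)$ be the conjugate exponent. As $T$ is a sum of $n$ independent standard exponential variables, $\|T/(n-1)-1\|_p\le Cn^{-1/2}$. Now \eqref{eq:envelope} and H\"older's inequality give
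\[
\big|\E\Sh-S_\kappa[f]\big|\le C\|\Delta(\eta/\xi)\|_p\le Cn^{-1/2}+C\|\Delta(W)\|_p .
\]
Almost surely $\rho\to0$, so $W\to1$ by the Lebesgue differentiation theorem. Since $\Delta\le1$, the bias tends to zero.

For the rate, put $y=\min(1,\rho/\ell(X_1))$. Assumption~\ref{ass:smooth} gives $\Delta(W)\le y^\beta\le y^{m\theta}$. Applied to the ball $B(X_1,y\ell(X_1))\subset B_1$, it also gives
\[
U\ge\tfrac12V_m\big(y\ell(X_1)\big)^mf(X_1)=c\,y^mf(X_1)^\tau .
\]
Thus $\Delta(W)\le CU^\theta f(X_1)^{-\tau\theta}$. Since $\tau\theta p=t$ and $U$ is independent of $X_1$,
\[
\|\Delta(W)\|_p\le C\big(\E U^{\theta p}\;\E f(X_1)^{-t}\big)^{1/p}\le Cn^{-\theta}.\qedhere
\]
\end{proof}

\begin{theorem}[$L^2$-consistency of $\Sh$]\label{thm:main}
Under Assumptions~\ref{ass:bounded}--\ref{ass:moment}, $\MSE_n\to0$. If Assumption~\ref{ass:smooth} also holds, then for every $\theta\in(0,\beta/m]$ with $\tau\theta<t_*-\kappa$,
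\[
\MSE_n\le C\big(n^{-2\theta}+n^{-1}\big).
\]
\end{theorem}

\begin{proof}
Add the variance and the squared bias. For the first claim any $t\in(\kappa,t_*)$ will do. For the second take $t=\kappa+\tau\theta$. Then $t<t_*\le\tau$, so $1-\kappa/t=\tau\theta/t\ge\theta$.
\end{proof}

\begin{remark}[No loss as $\kappa\to0$]
The proof uses $\phi$ only through \eqref{eq:exact} and \eqref{eq:envelope}. Let $\tilde\phi$ be the function belonging to a parameter $\kappa'\in(0,\kappa]$. Then $|\tilde\phi(1)|\le\max_{|s|\le\kappa}|g'(s)|$ and $0<u\tilde\phi'(u)\le H(u)\max_{|s|\le\kappa}g(s)$. So $\tilde\phi$ satisfies \eqref{eq:envelope} with the same $H$ and a constant independent of $\kappa'$. For a fixed $f$, the theorem therefore holds for all the estimators $\widehat S_{\kappa',n}$ of $S_{\kappa'}[f]$ with one constant. The factor $\kappa^{-2}$ in \eqref{eq:claim} is not needed, which answers a question in Remark 5.5 of \citet{cz}.
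\end{remark}

\begin{corollary}[Corrected form of \eqref{eq:claim}]\label{cor:cz}
Assume {\rm(CZ)}.
\begin{enumerate}
\item[(a)] If $\kappa<1/2$ and $\E\|X_1\|^{2m\kappa}<\infty$, then $\MSE_n\to0$ for every $k\ge1$.
\item[(b)] If $k>2\kappa$ and Assumption~\ref{ass:moment} holds, then $\MSE_n=O(n^{-2\theta}+n^{-1})$ for every
\[
\theta<\theta_0:=\frac{2}{m+2}\Big(\frac r{m+r}-\kappa\Big).
\]
In particular, \eqref{eq:claim} holds whenever $\min(\gamma/m,1/2)<\theta_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $r=2m\kappa$; then $t_*=2\kappa/(1+2\kappa)>\kappa$. For (b), the linear Taylor term averages to zero over a ball, so $|\bar f_\rho(x)-f(x)|\le C\rho^2$. This is Assumption~\ref{ass:smooth} with $\beta=2$ and $\ell=(f/(2C))^{1/2}$, that is, $\tau=1+m/2$.
\end{proof}

\begin{remark}\label{rem:reading}
Suppose that smoothness is assumed only on $\{f>0\}$, with the Taylor inequality valid for $\|u\|\le\rho_0$ at every such point. Then Assumption~\ref{ass:smooth} holds with $\beta=1+\gamma$, $\tau=1+m/\beta$ and $a$ small. So (b) holds with $(1+\gamma)/(m+1+\gamma)$ in place of $2/(m+2)$. Consistency itself uses no smoothness.
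\end{remark}

\begin{corollary}[$\kappa$-Gaussian samples]\label{cor:gauss}
Let $f=f_\kappa$, with $k>2\kappa$ and $\nu>\max(2,2m\kappa)$. For every $\varepsilon>0$,
\[
\MSE_n=O\big(n^{-1}+n^{-4/m}+n^{-2(1-2/\nu)+\varepsilon}\big).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:tail}, $|\bar f_\rho(x)/f(x)-1|\le C\rho^2(1+\|x\|)^{-2}$ for $\rho\le(1+\|x\|)/2$. Also $1+\|x\|\asymp f(x)^{-1/(m+\nu)}$. So Assumption~\ref{ass:smooth} holds with $\beta=2$, $\tau=\nu/(m+\nu)$ and $a$ small. Every moment of order $r<\nu$ is finite. As $r\uparrow\nu$, we have $t_*\uparrow\tau$ and $(t_*-\kappa)/\tau\to1-2/\nu$.
\end{proof}

\section{Counterexamples and Sharpness}
\label{sec:sharp}

The densities exhibited below are smooth on $\R^m$ with bounded Hessian, so they satisfy the smoothness part of (CZ) on either reading and for every $\gamma\in(0,1]$. We use that $\phi$ is increasing and that, for fixed $\lambda>1$,
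\begin{equation}\label{eq:gap}
\phi(\lambda u)-\phi(u)\ge c\,u^\kappa\qquad(u>0).
\end{equation}

\subsection{The effect of one outlier}

As in \citet[Theorem 2.4]{py} and \citet{dg}, we look at a single distant point. Fix distinct $X_2,\dots,X_n\in B(0,R)$. If $\|X_1\|>3R$, then $X_1$ is not among the $k$ nearest neighbours of any other point. Hence
\begin{equation}\label{eq:outlier}
\Sh=Z+\frac{\phi(\xi_{k,1})}{n},\qquad \big|\rho_{k,1}-\|X_1\|\big|\le R,
\end{equation}
where $Z$ depends only on $X_2,\dots,X_n$.

\begin{proposition}[Infinite error]\label{prop:infinite}
Assume {\rm(CZ)}. If $\E\|X_1\|^{2m\kappa}=\infty$ or $k\le2\kappa$, then $\MSE_n=\infty$ for every $n\ge k+2$. For all $m$, $k$ and $\kappa$, some density satisfying {\rm(CZ)} has infinite error.
\end{proposition}

\begin{proof}
In the first case, choose $R$ with $\Prob(\|X_1\|\le R)>0$. By \eqref{eq:outlier}, $\Sh$ grows like $\|X_1\|^{m\kappa}$ when the other points are fixed in $B(0,R)$. Its conditional second moment is therefore infinite with positive probability.

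In the second case, $k=1$ and $\kappa\ge1/2$. Take a ball $B$ on which $f$ is bounded away from zero. When all sample points lie in $B$, we have $\Sh\le C_n-c_n\|X_1-X_2\|^{-m\kappa}$ with $c_n>0$. But $\int_B\int_B\|x-y\|^{-2m\kappa}dx\,dy=\infty$.

For the last claim, let $f_0$ be the standard normal density, $e$ a unit vector, and $f(x)=\sum_{j\ge1}2^{-j}f_0(x-2^{j^2}e)$. This density is positive and bounded, has bounded derivatives, and satisfies $\int f^{1-\kappa}\le\sum_j2^{-j(1-\kappa)}\int f_0^{1-\kappa}<\infty$. It has no finite moment of positive order.
\end{proof}

Thus the moment condition in Corollary~\ref{cor:cz}(a) is necessary as well as sufficient.

\begin{proposition}[Lower bound for $\kappa$-Gaussian samples]\label{prop:gauss}
Let $f=f_\kappa$ with $\nu>2$. For all large $n$ and every $s\in\R$,
\[
\Prob\big(|\Sh-s|\ge c\,n^{-(1-2/\nu)}\big)\ge c .
\]
In particular, $\MSE_n\ge c\,n^{-2(1-2/\nu)}$.
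\end{proposition}

\begin{proof}
Take $R=n^{1/\nu}$ in \eqref{eq:outlier}. On the region $3R<\|X_1\|<4R$ we have $\rho_{k,1}\le5R$, and on the region $\|X_1\|>7R$ we have $\rho_{k,1}\ge6R$. By \eqref{eq:gap}, the values of $\Sh$ on the two regions are separated by a gap of $\delta=cn^{\kappa-1}R^{m\kappa}=cn^{-(1-2/\nu)}$. So $|\Sh-s|\ge\delta/2$ throughout one of them.

By \eqref{eq:tail}, each region has probability at least $c/n$, and the other points lie in $B(0,R)$ with probability at least $(1-C/n)^{n-1}\ge c$. Sum over the $n$ choices of the outlier, which give disjoint events.
\end{proof}

\begin{remark}\label{rem:clt}
For $m\le2$ and $\gamma=1$, the bound \eqref{eq:claim} therefore holds for $f_\kappa$ when $\kappa<2/(m+4)$ and fails when $2/(m+4)<\kappa<2/(m+2)$. The central limit theorem of \citet[Theorem 6.1]{cz} also fails as printed. For $m=1$ and $2/5<\kappa<2/3$ we have $2<\nu<4$. Its extra hypothesis, that $\E\rho_{k,1}^{q}$ is bounded for some $q>2$, holds because $\rho_{k,1}\le\sum_{j\le k+1}|X_j|$. Yet $\sqrt n(\Sh-s_n)$ is not tight for any constants $s_n$.
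\end{remark}

\subsection{Optimality of the exponent}

The last example uses many small bumps and a random choice between two alternatives at each scale, a standard device in nonparametric lower bounds. Spreading the bumps apart changes the estimator but not the entropy.

\begin{proposition}[Sharpness of $\theta_0$]\label{prop:sharp}
Let $k$, $\kappa$ and $r$ be as in Corollary~\ref{cor:cz}(b). There is a density satisfying {\rm(CZ)} and $\E\|X_1\|^r<\infty$ such that $\limsup_n n^{2\theta}\MSE_n=\infty$ for every $\theta>\theta_0$. For this density, \eqref{eq:claim} fails whenever $\min(\gamma/m,1/2)>\theta_0$.
\end{proposition}

\begin{proof}
Starting from $R_1=1$, define
\[
h_j=j^{-1}R_j^{-(m+r)/2},\qquad n_j=\lceil h_j^{-m-2}\rceil,\qquad R_{j+1}=2R_j+n_j^{1/r},
\]
and let $\Lambda_j=\mathbb Z^m\cap B(0,R_j/h_j)$. Let $\psi$ be a smooth density that is positive exactly on the open unit ball, and let $e$ be a unit vector. For $\omega\in\{4,12\}^{\mathbb N}$, define the density
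\[
f_\omega(x)=A\sum_{j\ge1}h_j^2\sum_{z\in\Lambda_j}\psi\Big(\frac{x-100R_je}{h_j}-\omega_jz\Big).
\]
The $j$-th block of bumps lies in $B(100R_je,13R_j)$, so two blocks are farther apart than the diameter of either. The bumps are disjoint, so neither $A$ nor $S_\kappa[f_\omega]$ depends on $\omega$. Block $j$ has mass $\pi_j\asymp h_j^2R_j^m=j^{-2}R_j^{-r}$, so the $r$-th moment is finite. The density and its Hessian are bounded, and $\int f_\omega^{1-\kappa}<\infty$ by Lemma~\ref{lem:moment}. Hence (CZ) holds. The constants below do not depend on $j$ or $\omega$.

Take $j$ large and $n=n_j$. Let $\omega,\omega'$ differ only in that $\omega_j=4$ and $\omega'_j=12$. Draw a sample from $f_\omega$, and translate each point with its bump to obtain a sample from $f_{\omega'}$. Denote the two estimates by $\widehat S$ and $\widehat S'$.

Let $E$ be the event that each of the first $j$ blocks contains more than $k$ points and the later blocks contain none. We have $n\pi_i\ge c2^j$ for $i\le j$, and $n\sum_{i>j}\pi_i\le C/j$. So $\Prob(E)\to1$ by Chebyshev's inequality and a union bound. On $E$, every point has its $k$ nearest neighbours in its own block, in both samples.

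Within blocks, the only distances that change are those between distinct bumps $z,z'$ of block $j$. These go from at most $6h_j\|z-z'\|$ to at least $10h_j\|z-z'\|$. Thus, on $E$, no $\rho_{k,i}$ decreases. For a point alone in its bump in block $j$, moreover, $\rho_{k,i}$ is at least $2h_j$ and grows by a factor of at least $5/3$.

Let $M\le|\Lambda_j|$ count these lone points. Each bump of block $j$ has mass of order $1/n$, so $\E M\ge c|\Lambda_j|$, and hence $\E[M\mathbf 1_E]\ge c|\Lambda_j|$ for large $j$. By \eqref{eq:gap},
\[
\E|\widehat S'-\widehat S|\ge c\,\frac{|\Lambda_j|}{n}(nh_j^m)^\kappa
\ge c\,R_j^mh_j^{2-2\kappa}\ge c\,j^{-2}h_j^{2(t_*-\kappa)}\ge c\,j^{-2}n_j^{-\theta_0}.
\]
The two entropies are equal, so $\MSE_{n_j}\ge cj^{-4}n_j^{-2\theta_0}$ for at least one of $\omega,\omega'$. If $\omega$ is chosen by fair coin tosses, this inequality has probability at least $1/2$ for each large $j$. By Fatou's lemma, some $\omega$ satisfies it for infinitely many $j$. Since $n_j\ge2^{j-1}$, the result follows.
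\end{proof}

\section{Conclusion}

The $L^2$-consistency of $\Sh$ and its rate follow from the bounded overlap of NN balls, the beta law of their probability, and the H\"older and Efron--Stein inequalities. The statement of \citet{cz} needs a moment condition, the restriction $k>2\kappa$, and in general a different exponent.

Three points are not settled here. For $\kappa\ge1/2$ our condition $r>m\kappa/(1-\kappa)$ is sufficient, but we do not claim that it is necessary for each density. We have not decided \eqref{eq:claim} in the borderline case $\min(\gamma/m,1/2)=\theta_0$. Finally, we have not proved a corrected central limit theorem; by Remark~\ref{rem:clt}, one with normalization $\sqrt n$ needs a stronger tail condition than the one printed.

\end{document}
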